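# An Isoperimetric Criterion for Identifying Latent Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent graphical model (GM) cannot be learned if some set of hidden nodes carries more parameters than its boundary can transmit. For variables with $q$ states, every hidden set $Y$ therefore needs at least $\log_q|Y|$ boundary nodes. We prove that on graphs of bounded degree this necessary condition is nearly sufficient. If every hidden set $Y$ has at least $17$ boundary nodes and at least a constant multiple of $(\log_q|Y|)^{1+\varepsilon}$, then a generic visible distribution determines all parameters, and also determines the graph among models with no more parameters. The number of states needed depends on the degree and on $\varepsilon$, but not on the size of the graph. We prove an analogous theorem for binary GMs with a constant number of channels per site. No bottleneck, girth or correlation decay assumption is used. The examples include grids, exponentially deep convolutional models, and random regular models with any $(\log n)^{1+\varepsilon}$ visible nodes.

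## 1 Introduction

Whether the parameters of a latent GM are determined by its visible marginal is the first question in any attempt to learn them. The standard positive answer is local: a hidden node with three conditionally independent views can be recovered by tensor decomposition [2, 3]. Park, Yang and Shin [1] created such views by conditioning and marginalizing, and reused recovered nodes sequentially. This handled a small grid, convolutional restricted Boltzmann machines, and random regular graphs with a small fraction of hidden nodes. It left open which graphs allow recovery in general.

Parameter counting gives an obstruction. A hidden set $Y$ affects the rest of the model only through a function of its boundary $\partial Y$, and that function has $q^{|\partial Y|}$ values. So $|\partial Y|\ge\log_q|Y|$ is necessary. This is far weaker than the existence of views: it allows almost every node to be hidden and far from all visible nodes.

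**Contribution.** We show that counting is nearly the only obstruction. For maximum degree $\Delta$ and $q\ge 2^{C\Delta}$, with $C=C(\varepsilon)$, the conditions on nonempty hidden sets $Y$ compare as follows.

| | Condition on every $Y$ |
|---|---|
| Necessary (Proposition 1) | $\lvert\partial Y\rvert\ge\max\{3,\ \log_q\lvert Y\rvert\}$ |
| Sufficient (Theorem 6) | $\lvert\partial Y\rvert\ge\max\{17,\ (C\Delta\log_q\lvert Y\rvert)^{1+\varepsilon}\}$ |

Neither condition involves the number of nodes. Each set is tested at its own scale, so one fixed alphabet serves for arbitrarily large sparse graphs. Theorem 7 is a binary version, in which each site holds $m$ binary units and $m$ is again independent of the size.

The proof has two parts. A sequential conditioning argument reduces global identifiability to a linear independence statement at a single complex parameter. We then construct that parameter from a sparse matrix over a fixed finite field. The main difficulty is that a random such matrix fails at a constant fraction of the nodes, and failures must be excluded at all scales at once.

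These are identifiability results. We give no efficient algorithm and no sample bound.

**Related works.** Identifiability is classical for latent trees [4] and for models to which Kruskal's theorem applies [2, 3]. Loopy models have been treated through exclusive views [5], sequential conditioning [1], and large girth with correlation decay [6]. Other results concern one hidden binary node [7], the dimension of restricted Boltzmann machines [8, 9], directed networks with shrinking layers [10], and planar Ising models without fields [11]. For tensor networks, uniqueness is known when suitable blocks are injective [12], and tangent spaces at weighted graph states are studied in [13]. We know of no earlier sufficient condition on general bounded-degree graphs that comes close to the counting bound.

Several ideas are borrowed. Our special parameters are graph codes in the sense of Schlingemann and Werner [14]. The passage from local to global uniqueness is modeled on the conditioning of [1], on node deletion in rigidity theory [15], and on the principle that a local map preserving lines is rigid [16]. We count cuts by Karger's random contraction [17], run in Borůvka rounds. Such counts are central in percolation [18], and we claim no novelty for that lemma. Resampling only some variables of a bad event is the idea of partial resampling [19].

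## 2 Preliminaries

### 2.1 Graphical Model and Identifiability

Let $G=(V,E)$ be a finite graph with visible nodes $O$ and hidden nodes $H=V\setminus O$. Write $N(v)$ for the neighbors of $v$, $N[Y]$ for $Y$ together with its neighbors, and $\partial Y=N[Y]\setminus Y$. Every node has $q\ge2$ states. A *weight* is a function
$$w(x)=c\prod_{v\in V}\psi_v(x_v)\prod_{uv\in E}\psi_{uv}(x_u,x_v)$$
with nonzero complex factors. A positive weight defines the GM $\mathbb P_w\propto w$, which has
$$d(G)=(q-1)|V|+(q-1)^2|E|$$
free parameters.

Let $F_v$ be the space of functions of $x_v$. Let $F_G$ be the span of the constants, the node functions and the edge functions. The weights are the functions $e^f$ with $f\in F_G$, and they form an algebraic torus of dimension $1+d(G)$. A property is *generic* if it holds outside a proper algebraic subset of this torus. It then holds for almost every positive weight. Put
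$$Z_w[f](x_O)=\sum_{x_H}f(x)\,w(x).$$
Thus $Z_w[1]$ is the unnormalized visible marginal, and $Z_w[f]$ is its derivative along $we^{tf}$.

A *relabeling* is a graph isomorphism fixing every visible node, together with a permutation of the states of each hidden node.

**Definition 1 (Generic Identifiability).** The GM on $(G,O)$ is *generically identifiable* if the following holds for generic positive $w$. Whenever a GM on any graph $G'$, with visible set $O$, $q$ states per node and $d(G')\le d(G)$, has the same visible marginal as $\mathbb P_w$, it is a relabeling of $\mathbb P_w$.

The competing graph is unrestricted apart from its parameter count. Taking $G'=G$ gives the usual identifiability of parameters.

### 2.2 Parameter Counting

**Proposition 1.** *Suppose some nonempty $Y\subset H$ has $|\partial Y|<\max\{3,\log_q|Y|\}$. Then for generic positive $w$, a continuum of GMs on $G$ share the visible marginal of $\mathbb P_w$.*

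The proof is in Appendix A.

## 3 Transparency and Check Matrices

### 3.1 Key Ideas

Let $P_4$ be the span of all functions that depend on at most four nodes.

**Definition 2 (Transparency).** The pair $(G,O)$ is *transparent* if $Z_w$ is injective on $P_4$ for some complex weight $w$.

Injectivity then holds for generic $w$. Transparency is preserved by adding edges, whose factors can be set to $1$, and by making more nodes visible.

**Proposition 2.** *For every $q\ge2$, the GM on a transparent pair is generically identifiable.*

The proof, in Appendix B, conditions on a visible node, shows that its neighbors can be treated as visible, and repeats.

To certify transparency, let $\mathbb F$ be the field with $p=2^k$ elements. Put $\chi(s)=(-1)^{\operatorname{Tr}s}$ and $\chi_\xi(x)=\chi(\xi\cdot x)$. We regard $\mathbb F^Y$ as the subspace of $\mathbb F^V$ supported on $Y$.

**Definition 3 (Check Matrix).** A *dictionary of size $D$* assigns to each node $v$ a set of at most $D$ vectors in $\mathbb F^{N[v]}$, including $0$. Let $\Sigma_j$ be the set of sums of $j$ dictionary vectors. A *check matrix* is a symmetric $A\in\mathbb F^{V\times V}$, supported on the edges and the diagonal, such that
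$$Ay\notin\Sigma_8\quad\text{for all nonzero }y\in\mathbb F^H.$$

Given $A$, choose functions $\rho_v:\mathbb F\to\{\pm1,\pm i\}$ with
$$\rho_v(s+t)=\rho_v(s)\rho_v(t)\chi(A_{vv}st).\tag{1}$$
They exist: if $B$ is the $0/1$ matrix of the form $\operatorname{Tr}(A_{vv}st)$ in a binary basis, take $\rho_v(s)=\prod_j i^{B_{jj}s_j}\prod_{j<l}(-1)^{B_{jl}s_js_l}$. Define a weight with state space $\mathbb F$ by
$$w_0(x)=\prod_v\rho_v(x_v)\prod_{uv\in E}\chi(A_{uv}x_ux_v).\tag{2}$$

**Lemma 3.** *If $A$ is a check matrix, then $Z_{w_0}$ is injective on the span of $\{\chi_\xi:\xi\in\Sigma_4\}$.*

*Proof.* We have $w_0(x+y)=w_0(x)w_0(y)\chi(x^{\mathsf T}Ay)$. Hence
$$\sum_{x_O}Z_{w_0}[\chi_\xi]\,\overline{Z_{w_0}[\chi_{\xi'}]}
=\sum_{y\in\mathbb F^H}w_0(y)\chi_\xi(y)\sum_{x\in\mathbb F^V}\chi\big(x\cdot(\xi+\xi'+Ay)\big).$$
Since $\xi+\xi'\in\Sigma_8$, only $y=0$ can contribute. The result is $p^{|V|}$ if $\xi=\xi'$ and $0$ otherwise. ∎

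### 3.2 Locality Issues

A random $A$ is usually not a check matrix on a large graph, since any one of its columns vanishes with probability at least $p^{-\Delta-1}$. The usual form of the local lemma does not apply directly either. A failure on a large set depends on all entries inside the set, while its probability is controlled only by the boundary.

We show that each failure is unlikely *even after conditioning on all entries away from the boundary*. This requires a bound on the number of boundaries. Let $G^+$ be $G$ with an extra root joined to every visible node.

**Lemma 4.** *Let $0<\varepsilon,\alpha\le1$, and suppose $|\partial Y|\ge\max\{1,(\alpha\log_2|Y|)^{1+\varepsilon}\}$ for all nonempty $Y\subset H$. Fix $v\in V$ and $M\ge1$. At most $\exp(C_\varepsilon M/\alpha)$ sets $W\subset V$ contain $v$, are connected, have connected complement in $G^+$, and have at most $M$ outgoing edges in $G^+$.*

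**Proposition 5.** *For each $\varepsilon\in(0,1]$ there is $C$ with the following property. Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge2$. Let $k\ge C\Delta$ and $\kappa\in\{1,\dots,17\}$. Suppose*
$$|\partial Y|\ge\max\Big\{\kappa,\ \Big(\frac{C\Delta}{k}\log_2|Y|\Big)^{1+\varepsilon}\Big\}\quad\text{for all nonempty }Y\subset H.$$
*Then every dictionary of size $D$ with $D^8\le p^{\kappa-1/2}$ has a check matrix.*

The proofs are in Appendices C and D.

## 4 Identifiability from Isoperimetry

Throughout this section, $G$ has maximum degree at most $\Delta$, where $\Delta\ge2$, and $\varepsilon\in(0,1]$.

### 4.1 Fixed Alphabets

**Theorem 6.** *There is $C=C(\varepsilon)$ such that the following holds for every $q\ge2^{C\Delta}$. If*
$$|\partial Y|\ge\max\big\{17,\ (C\Delta\log_q|Y|)^{1+\varepsilon}\big\}\quad\text{for all nonempty }Y\subset H,$$
*then the GM on $(G,O)$ is generically identifiable. If $q$ is a power of two, $17$ can be replaced by $9$.*

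The proof is in Appendix E.

### 4.2 Binary Models

The *$m$-channel graph* $G^{(m)}$ replaces each node of $G$, now called a *site*, by $m$ binary units. Two units are adjacent exactly when their sites are adjacent. The units of the sites in $O$ are visible.

**Theorem 7.** *There is $C=C(\varepsilon)$ such that the following holds for every $m\ge C^2\Delta^4$. If $G$ has no isolated site and*
$$|\partial Y|\ge\max\Big\{1,\ \Big(\frac{C\Delta^2}{\sqrt m}\log_2|Y|\Big)^{1+\varepsilon}\Big\}\quad\text{for all nonempty }Y\subset H,$$
*then the binary GM on $G^{(m)}$ is generically identifiable. The same holds after adding any edges to $G^{(m)}$.*

The proof is in Appendix F. In the other direction, Proposition 1 requires $|\partial Y|\ge m^{-1}\log_2|Y|$.

## 5 Examples

Consider a family of graphs of bounded degree satisfying
$$|\partial Y|\ge\max\{1,\ c(\log_2|Y|)^{1+\varepsilon}\}\tag{3}$$
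with fixed $c,\varepsilon>0$. Theorem 7 then applies to the whole family with one value of $m$. If also $|\partial Y|\ge17$, Theorem 6 applies with one value of $q$.

**Grid graph.** In an infinite graph, choose a finite hidden set $H$, and keep the graph induced on $N[H]$ with $\partial H$ visible. For Cayley graphs, including the grids $\mathbb Z^d$, we obtain an exact dichotomy.

**Corollary 8.** *Fix a Cayley graph of an infinite finitely generated group. There is an $m$ for which the $m$-channel GM is generically identifiable for every finite $H$ if and only if the group is not virtually $\mathbb Z$.*

*Proof.* A group that is not virtually $\mathbb Z$ has at least quadratic growth [21]. The Coulhon–Saloff-Coste inequality [22] then gives $|\partial Y|\ge c|Y|^{1/2}$, which implies (3). A virtually $\mathbb Z$ group has linear growth, so arbitrarily large balls have bounded boundary, and Proposition 1 applies for every $m$. ∎

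**Convolutional graph.** Take sites $\{1,\dots,L\}^2\times\{0,\dots,T\}$ with layer $0$ visible. Join sites in consecutive layers whose first two coordinates each differ by at most one. The $m$-channel GM is a deep Boltzmann machine with $3\times3$ filters and untied weights.

**Corollary 9.** *For each $\delta\in(0,1]$ there is $m_0$ such that this GM is generically identifiable for all $m\ge m_0$, all $L$, and all $1\le T\le2^{L^{2-\delta}}$. It is not if $T>2^{mL^2}$.*

*Proof.* Every vertical column meeting $Y$ contains a site of $\partial Y$. If $Y$ meets all columns, then
$$|\partial Y|\ge L^2\ge(\tfrac13\log_2|Y|)^{2/(2-\delta)}.$$
Otherwise, for each layer $l$ meeting $Y$, the connected graph on layers $l-1$ and $l$ contains a site of $\partial Y$. So $Y$ meets at most $2|\partial Y|$ layers, and $|Y|\le2|\partial Y|^2$. Thus (3) holds. For the last claim, apply Proposition 1 to the set of all hidden units. ∎

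**Random regular graph.**

**Corollary 10.** *Fix $d\ge17$ and $\varepsilon\in(0,1]$. There is $q_0$ such that a random $d$-regular graph on $n$ nodes asymptotically almost surely has the following property. For every $q\ge q_0$ and every visible set with at least $(\log_2n)^{1+\varepsilon}$ nodes, the GM is generically identifiable.*

*Proof.* Asymptotically almost surely the graph is $d$-connected and satisfies $|\partial Y|\ge c_d\min\{|Y|,n-|Y|\}$ for all $Y$ [23]. Since $n-|Y|\ge|O|$ for hidden $Y$, both (3) and $|\partial Y|\ge17$ follow. ∎

By Proposition 1, at least $\log_q|H|$ visible nodes are needed.

## 6 Conclusion

On bounded-degree graphs with a large enough fixed alphabet, identifiability is governed by boundary growth, at a rate between $\log|Y|$ and $(\log|Y|)^{1+\varepsilon}$. We have not closed the gap in the exponent, or the gap between $3$ and $17$. Our binary theorem needs several channels per site, and we do not know the analogous criterion for arbitrary binary graphs. Efficient estimation under these conditions is also left open.

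## A Proof of Proposition 1

The real functions in $F_G$ that depend only on $x_{N[Y]}$ form a space of dimension at least
$$1+(q-1)|N[Y]|+(q-1)^2|\partial Y|.$$
This exceeds $q^{|\partial Y|}$ both when $|\partial Y|\le2$ and when $|\partial Y|<\log_q|Y|$. For such a function $f$, the expectation $\mathbb E_w[f\mid x_{V\setminus Y}]$ depends only on $x_{\partial Y}$. So it vanishes for some $f\ne0$, and then $Z_w[f]=0$.

The differential of $w\mapsto Z_w[1]$ is therefore nowhere injective on positive weights. At generic points its rank is locally constant, so its fibers have positive dimension. Distinct weights in a fiber have equal total mass and hence define distinct GMs. ∎

## B Proof of Proposition 2

We prove the following by induction on $|V|$. For generic complex $w$, every weight $w'$ on a graph $G'$ with $d(G')\le d(G)$ and $Z_{w'}[1]=Z_w[1]$ is a relabeling of $w$. This suffices, after rescaling $w'$.

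The case $V=\emptyset$ is trivial. Otherwise transparency forces $O\neq\emptyset$. Fix $o\in O$, and put
$$N=N(o),\qquad \Gamma=G-o,\qquad O_1=(O\cup N)\setminus\{o\}.$$
A superscript $a$ denotes restriction to $x_o=a$, and $1_a$ is the indicator of this event. Let $\operatorname{Aff}(N)$ be the span of the constants and the spaces $F_v$, $v\in N$. Any two slices of a function in $F_G$ differ by an element of $\operatorname{Aff}(N)$.

The pair $(\Gamma,O_1)$ is transparent. Indeed, $w^b/w^a$ depends only on $x_N$. So a function of $x_{V\setminus o}$ whose $O_1$-marginal under $w^a$ vanishes also has $Z_w[f]=0$. Moreover, all slices of a generic $w$ are generic weights on $\Gamma$.

**A local correspondence.** There are finitely many graphs $G'$ to consider, so fix one. Let $\mathcal X$ and $\mathcal X'$ be the Zariski closures of the two sets of unnormalized marginals. They are irreducible, and transparency gives $\dim\mathcal X=1+d(G)\ge\dim\mathcal X'$. If $\mathcal X\ne\mathcal X'$, then a generic $w$ has no competitor on $G'$.

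So assume $\mathcal X=\mathcal X'$, whence $d(G')=d(G)$. By generic smoothness [24], for generic $w$ and every competitor $w'$, the map $Z_{w'}$ sends $F_{G'}$ onto the tangent space of $\mathcal X$ at the smooth point $Z_w[1]$. By dimension it does so bijectively.

There is therefore a biholomorphism $\varphi$ from a small connected neighborhood of $w'$ to a neighborhood of $w$ that preserves the marginal. We may assume that $Z$ is injective on $P_4$ throughout the latter. In logarithmic coordinates, the derivative of $\varphi$ is a point-dependent isomorphism $\Phi:F_{G'}\to F_G$ with $Z_{w'}[f]=Z_w[\Phi f]$.

Differentiate this identity in a direction $g\in F_{G'}$, and use injectivity on $P_4$. We obtain
$$\Phi(fg)=\Phi f\cdot\Phi g+D_g(\Phi f)\qquad\text{whenever }f,g,fg\in F_{G'}.\tag{4}$$
Also $\Phi$ is the identity on $F_v$ for every visible $v$.

**Step 1: neighbors map to neighbors.** Let $N'$ be the neighborhood of $o$ in $G'$. For $h\in\operatorname{Aff}(N')$, equation (4) gives $\Phi(1_ah)=1_a\Phi h$. This element of $F_G$ vanishes off the slice $a$, so it equals $1_aL_ah$ for an injective linear map
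$$L_a:\operatorname{Aff}(N')\to\operatorname{Aff}(N).$$

For $u\in N'$ and $h\in F_u$, equation (4) gives $(L_ah)^2\in\operatorname{Aff}(N)$. A sum of node functions whose square is again such a sum depends on at most one node. Since a vector space is not a finite union of proper subspaces, $L_aF_u=F_{\pi_a(u)}$ for some $\pi_a(u)\in N$. The map $\pi_a$ is injective, and it is constant on the neighborhood by continuity.

**Step 2: $\pi_a$ is onto.** Suppose it misses $v\in N$. Let $\mathcal V$ be the Zariski closure of
$$\{Z_{w^a}[e^\ell]:\ell\in\operatorname{Aff}(N\setminus v)\}.$$
It depends only on $w^a$ and has dimension at most $1+(q-1)(|N|-1)$.

Following $\varphi$ along the directions $1_a\operatorname{Aff}(N')$ shows that $Z_{w'^a}[e^{\ell'}]\in\mathcal V$ for all small $\ell'\in\operatorname{Aff}(N')$. By analyticity this holds for all $\ell'$. For $b\ne a$, the slice $w'^b$ has the form $w'^ae^{\ell'}$, so $Z_{w^b}[1]\in\mathcal V$.

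This holds at every point of the neighborhood. Now vary $w$ along $1_b\operatorname{Aff}(N)$, which fixes $w^a$. By injectivity, $Z_{w^b}[1]$ sweeps out a manifold of dimension $1+(q-1)|N|$ inside $\mathcal V$, a contradiction.

Consequently $\Phi$ maps $S'=\sum_a1_a\operatorname{Aff}(N')$ onto $S=\sum_a1_a\operatorname{Aff}(N)$. Since $\Phi$ fixes functions of a visible node, $N$ and $N'$ contain the same visible nodes, and $\pi_a$ fixes them.

**Step 3: states map to states.** Let $u\in N'$ be hidden. It has a neighbor $u_2\ne o$. Otherwise $Z_{w'}[F_u]\subset Z_{w'}[F_o]$, contradicting injectivity on $F_{G'}$.

Fix a state $b$, and let $g=1_{\{x_u=b\}}\,g_2(x_{u_2})$ with $g_2$ nonconstant. Then $g\notin S'$, so $\Phi g\notin S$, and hence $(\Phi g)^a\notin\operatorname{Aff}(N)$. For $h\in F_u$ we have $hg=h(b)g$, so (4) gives
$$\big(h(b)-L_ah\big)\,(\Phi g)^a=D_g(L_ah)\in F_{\pi_a(u)}.$$
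If $h(b)$ were not a value of $L_ah$, division would give $(\Phi g)^a\in F_{\pi_a(u)}$, which is false.

Thus, whenever $h$ has $q$ distinct values, $L_ah$ is a permutation of $h$. Such $h$ are dense and there are finitely many permutations, so $L_a$ acts on $F_u$ by a single permutation of states. By continuity, $L_a$ is constant on the neighborhood.

**Step 4: induction.** Since $L_a$ is constant, $Z_{w'^a}[e^{\ell'}]=Z_{w^a}[e^{L_a\ell'}]$ for small $\ell'$, and hence for all $\ell'\in\operatorname{Aff}(N')$. The functions $e^{\ell'}$ span all functions of $x_{N'}$. After identifying $N'$ with $N$ through $L_a$, the slices $w'^a$ and $w^a$ therefore have the same marginal on $O_1$.

Also $d(G'-o)=d(\Gamma)$, because $|N'|=|N|$. By induction there is a relabeling $\tau_a$ from $\Gamma$ to $G'-o$ that fixes $O\setminus o$, maps $N$ onto $N'$, and carries $w^a$ to $w'^a$.

It remains to show that $\tau_a=\tau_b$. The relabeling $\tau=\tau_b^{-1}\tau_a$ of $\Gamma$ preserves $w^a$ up to node factors. A nontrivial automorphism of a torus moves its generic points. So, for generic $w$, $\tau$ acts trivially on the torus of weights modulo node factors, and hence on its Lie algebra
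$$\bigoplus_{uv\in E(\Gamma)}(F_u/\mathbb C)\otimes(F_v/\mathbb C).$$
In particular, if $\tau$ fixes a node and its states, it also fixes every neighbor and its states.

Every hidden node is connected to $O\setminus o$ in $\Gamma$. Otherwise $Z_w[F_v]\subset Z_w[F_o]$ for some hidden $v$, contradicting transparency. Hence $\tau$ is the identity, and the common relabeling $\tau_a$ carries $w$ to $w'$. ∎

## C Proof of Lemma 4

The hypothesis makes $G^+$ connected. For $B\subset V$, let $e(B)$ count its outgoing edges in $G^+$. Then $e(B)\ge|B\cap O|$ and $e(B)\ge|\partial(B\cap H)|$. One of $B\cap O$ and $B\cap H$ contains half of $B$, so for $j\ge1$,
$$|B|\ge2^j\quad\Longrightarrow\quad e(B)\ge\lambda_j:=\tfrac12\big(\alpha(j-1)\big)^{1+\varepsilon}.\tag{5}$$
Put $\lambda_0=0$.

Start with singleton clusters. In each round, every cluster not containing the root independently picks a uniform outgoing edge, and the picked edges are contracted. After $j$ rounds, every cluster without the root has at least $2^j$ nodes.

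Fix $W$ as in the lemma, and call its outgoing edges *cut edges*. Suppose that after $j$ rounds no cut edge has been picked and $W$ is not yet a cluster. Both sides of the cut are connected, so every cluster without the root has an outgoing edge that is not a cut edge.

Consider such a cluster with $d$ outgoing edges, of which $c\ge1$ are cut edges. Then $c\le d-1$, and convexity in $c$ gives
$$-\ln(1-c/d)\le c\,g(d),\qquad g(d):=\frac{\ln d}{d-1}.$$
The function $g$ is decreasing, and the numbers $c$ sum to at most $2M$. So the next round avoids the cut with probability at least $\exp(-2Mg_j)$, where $g_j=g(\max\{2,\lambda_j\})$.

There are $O(1/\alpha)$ indices with $\alpha(j-1)\le4$, and each has $g_j\le1$. For the others, $g_j=O_\varepsilon\big((\alpha(j-1))^{-1-\varepsilon/2}\big)$. Hence $\sum_jg_j=O_\varepsilon(1/\alpha)$.

By (5), if the cut is avoided until $W$ becomes a cluster, this takes at most $1+2M/\alpha$ rounds. So each $W$ appears as the cluster of $v$ in that period with probability at least $\exp(-O_\varepsilon(M/\alpha))$. In any run, $v$ lies in at most $2+2M/\alpha$ clusters during that period. Summing over $W$ proves the lemma. ∎

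## D Proof of Proposition 5

We take $C$ sufficiently large and put $\alpha=C\Delta/k\le1$.

**Regions.** For $W\subset V$, let $R$ be the set of nodes of $W$ with a neighbor in $G^+$ outside $W$, and let $X=W\setminus R$. Then $X\subset H$. Call $W$ a *region* if $W$ and $G^+-W$ are connected, $X\ne\emptyset$, and $\partial X=R$.

For a region, write $t=|R|$, and let $I\subset X$ be the set of nodes adjacent to $R$. The hypothesis gives
$$t\ge\kappa,\qquad |X|\le2^{t/\alpha}=p^{t/(C\Delta)},\qquad |I|\le\Delta t.$$
A region has at most $\Delta t$ outgoing edges in $G^+$. By Lemma 4,
$$\#\{\text{regions containing a given node, with }|R|=t\}\le p^{t/1000}.\tag{6}$$

Call a region *bad* for $A$ if there are $y\in\mathbb F^X$ and $s\in\Sigma_8$ such that $Ay=s$ on $W$ and every node of $R$ is adjacent to $\operatorname{supp}y$.

**Every failure produces a bad region.** Suppose $0\ne y\in\mathbb F^H$ and $Ay\in\Sigma_8$. Put $Y=\operatorname{supp}y$. Let $U$ be the component of the root in $G^+-N[Y]$, and let $W$ be a component of $G^+-U$ that meets $Y$. Both $W$ and its complement are connected.

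Each node of $R$ is adjacent to $U$, so it lies in $N[Y]\setminus Y$. Any node of $Y$ adjacent to $W$ lies in $W$, and hence in $X$. It follows that $\partial X=R$, that every node of $R$ is adjacent to $Y\cap X$, and that $A(y|_X)=Ay$ on $W$. Thus $W$ is a bad region.

**Two events for each region.** Choose the entries of $A$ on the edges and the diagonal independently and uniformly. Let $A_X$ be the principal submatrix on $X$, and put $\nu=\lceil t/100\rceil$. Define:

- $\mathcal E_1(W)$: $\dim\ker A_X\ge\nu$, and no nonzero vector of $\ker A_X$ vanishes on $I$.
- $\mathcal E_2(W)$: $\dim\ker A_X<\nu$, and $W$ is bad.

Both events depend only on entries with both indices in $W$. The *boundary variables* of $W$ are the diagonal entries on $I$ and the entries on edges between $X$ and $R$. There are at most $2\Delta t$ of them. We bound both events conditionally on arbitrary values of all other variables.

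If $\mathcal E_1(W)$ holds, there is $J\subset I$ with $|J|\ge\nu$ such that restriction is a bijection $\ker A_X\to\mathbb F^J$. Then $A_{X\setminus J}$ is invertible. To see this, take $z$ in its kernel. The vector $A_Xz$ is supported on $J$ and, by symmetry, orthogonal to $\ker A_X$. So $A_Xz=0$, and since $z$ vanishes on $J$, $z=0$.

Now $A_X$ and $A_{X\setminus J}$ have equal rank, so the Schur complement on $J$ is zero. This determines the diagonal entries on $J$ from the remaining entries. Summing over $J$, the conditional probability of $\mathcal E_1(W)$ is at most
$$2^{\Delta t}p^{-t/100}\le p^{-t/300}.$$

For $\mathcal E_2(W)$, condition also on $A_X$. Only dictionary vectors of nodes in $N[W]$ can be nonzero on $W$. So there are at most $((\Delta+1)^2|X|D)^8$ restrictions $s|_W$. For each, the equations on $X$ have at most $p^{\nu-1}$ solutions $y$.

If every node of $R$ is adjacent to $\operatorname{supp}y$, the values $(Ay)_r$, $r\in R$, are independent and uniform. So the conditional probability of $\mathcal E_2(W)$ is at most
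$$(\Delta+1)^{16}\,|X|^8\,p^{\kappa-1/2}\,p^{\nu-1}\,p^{-t}.$$
We have $t-\kappa+\frac12-(\nu-1)\ge t/200$. For $t\le100$ this follows from $\nu=1$ and $t\ge\kappa$, and for $t>100$ from $\kappa\le17$. The bound is therefore at most $p^{-t/300}$.

**Avoiding all events.** We use the following form of the Lovász local lemma [20]. Let $\mathcal E_i$ be finitely many events, with index sets $\mathcal N_i$ and numbers $x_i\in[0,1)$. Suppose that the probability of $\mathcal E_i$, conditioned on the nonoccurrence of any collection of other events outside $\mathcal N_i$, is at most $x_i\prod_{j\in\mathcal N_i}(1-x_j)$. Then with positive probability no event occurs.

Take $\mathcal E_W=\mathcal E_1(W)\cup\mathcal E_2(W)$ and $x_W=p^{-t/500}$. Let $\mathcal N_W$ consist of the other regions that contain both indices of some boundary variable of $W$. Events outside $\mathcal N_W$ do not involve these variables. So the conditional probability in question is at most $2p^{-t/300}$.

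By (6), $\sum_{W'\ni v}x_{W'}\le\frac12$ for every node $v$. Hence
$$x_W\prod_{W'\in\mathcal N_W}(1-x_{W'})\ge p^{-t/500}e^{-2\Delta t}\ge2p^{-t/300}.$$
We can therefore fix $A$ for which no event occurs.

**No region is bad.** Otherwise take a smallest bad region $W$. Since $\mathcal E_2(W)$ fails, $\dim\ker A_X\ge\nu$. Since $\mathcal E_1(W)$ fails, some nonzero $z\in\ker A_X$ vanishes on $I$. Then $Az=0$ on all of $V$, and $N[\operatorname{supp}z]\subset X$.

Apply the construction of a bad region to $z$. The graph $G^+-X$ is connected and avoids $N[\operatorname{supp}z]$, so it lies in $U$. The new bad region is thus contained in $X\subsetneq W$, a contradiction. Hence $A$ is a check matrix. ∎

## E Proof of Theorem 6

By Proposition 2 it suffices to prove transparency. Choose $p=2^k$ with $p\le q<2p$. After enlarging $C$, the hypothesis of Proposition 5 holds. Write $e_v$ for the unit vectors of $\mathbb F^V$.

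If $q=p$, use the dictionary $\{se_v:s\in\mathbb F\}$, with $D=p$ and $\kappa=9$. The characters $\chi_\xi$, $\xi\in\Sigma_4$, span $P_4$, so Lemma 3 finishes the proof.

**The dictionary for general $q$.** Every hidden node has degree at least $17$. We choose $\eta_v\in\mathbb F^{N(v)}$ for $v\in H$ so that any $16$ or fewer of the vectors $e_v$ ($v\in V$) and $\eta_v$ ($v\in H$) are linearly independent.

Choose the $\eta_v$ one at a time. A minimal dependence involving $\eta_v$ uses at most $15$ earlier vectors, all belonging to nodes within distance $30$ of $v$. There are at most $\Delta^{500}<p$ such collections. Each spans a space meeting $\mathbb F^{N(v)}$ in a proper subspace, so a valid choice exists.

Set $\eta_v=0$ for visible $v$, and give node $v$ the dictionary $\operatorname{span}(e_v,\eta_v)$. Proposition 5 applies with $D=p^2$ and $\kappa=17$. Let $w_0$ be the resulting weight (2).

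**The weight.** Identify the states with $\mathbb F\sqcup\{b^*:b\in B\}$, where $B\subset\mathbb F\setminus\{0\}$ has $q-p$ elements. Call the states $b^*$ *extra*. Let $\bar x$ be $x$ with every extra state replaced by $0$. For $\lambda\ne0$, define
$$w_\lambda(x)=w_0(\bar x)\prod_{v:\,x_v=b_v^*}\lambda\,\chi(b_v\eta_v\cdot\bar x).$$
This is a weight on $G$, because $\eta_v$ is supported on $N(v)$.

A basis of $P_4$ consists of the functions
$$f=\chi_\xi(\bar x)\prod_{v\in T}1_{\{x_v=b_v^*\}},$$
where $T$ and $\operatorname{supp}\xi$ are disjoint and have at most four nodes in total. As $\lambda\to0$, the vector $\lambda^{-|T|}Z_{w_\lambda}[f]$ converges to the sum over configurations whose extra nodes are exactly $T$.

This limit is supported on visible configurations with the *extra pattern* $(b_v^*)_{v\in T\cap O}$. Different patterns give disjoint supports. Within one pattern, the limit is identified through $x_O\mapsto\bar x_O$ with $Z_{w_0}[\bar f]$, where
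$$\bar f=\chi_\xi\prod_{v\in T}1_{\{x_v=0\}}\,\chi_{b_v\eta_v}.$$
The Fourier support of $\bar f$ is the coset
$$\xi+\sum_{v\in T}b_v\eta_v+\operatorname{span}(e_v:v\in T)\ \subset\ \Sigma_4.$$

Suppose two basis functions with the same extra pattern have intersecting cosets. This gives a relation among at most $16$ of our vectors, which must be trivial. The coefficients of the $\eta_v$ show that the two functions have the same $T$ and the same $b_v$. The coefficients of the $e_v$, $v\notin T$, then show that they have the same $\xi$.

So within each pattern the functions $\bar f$ are linearly independent. By Lemma 3, all the limits are linearly independent. Hence $Z_{w_\lambda}$ is injective on $P_4$ for small $\lambda\neq0$. ∎

## F Proof of Theorem 7

We show that $G^{(m)}$ is transparent. Adding edges preserves transparency, so Proposition 2 then gives both claims. Put $k=\lfloor\sqrt m/\Delta\rfloor$ and $p=2^k$. After enlarging $C$, the hypothesis of Proposition 5 holds with $\kappa=1$.

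**Cores and helpers.** At each site $v$, call $k$ units the *core*. They encode $x_v\in\mathbb F$ through the bits $\operatorname{Tr}(\beta x_v)$, as $\beta$ ranges over a binary basis of $\mathbb F$. Call this $\beta$ the *label* of the unit, and say that the unit belongs to $v$.

Every other unit is a *helper*, and we assign it to a site adjacent to its own. Since $k+\Delta k(k+1)/2\le m$, each site can receive at least $k(k+1)/2$ helpers. It receives at most $\Delta m$. We treat all helpers as hidden, which can only make transparency harder.

Put $D=k+\Delta m+1$. For large $C$ we have $D^8\le p^{1/2}$ and $D^7<p/4$. Give the helpers assigned to each site $v$ labels $\beta\in\mathbb F$ so that:

1. no sum of the labels of between one and eight distinct units belonging to $v$ vanishes;
2. the forms $\operatorname{Tr}(\beta s)\operatorname{Tr}(\beta t)$ of these helpers span all symmetric binary bilinear forms on $\mathbb F$.

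This can be done greedily. The first condition excludes at most $D^7$ values of the next label. The space in the second condition has dimension $k(k+1)/2$ and is spanned by forms of the stated type. While the current span is proper, take a nonzero linear functional vanishing on it. Evaluated on the form of $\beta$, it is a nonzero Boolean polynomial of degree at most two in $\beta$. It is therefore nonzero for at least $p/4$ values, each of which enlarges the span.

Give site $v$ the dictionary consisting of $0$ and the vectors $\beta e_v$, for the labels $\beta$ of the units belonging to $v$. Let $A$ be a check matrix from Proposition 5.

**The weight.** By the second condition, we can declare some helpers assigned to $v$ *active* so that their forms sum to $\operatorname{Tr}(A_{vv}st)$. The rest are *passive*. Use the following factors:

- Between the cores of adjacent sites, use $\chi(A_{uv}x_ux_v)$.
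- For a helper with bit $z$ and label $\beta$, assigned to $v$, use $\chi(\beta x_v)^z$.
- Give that helper the node factor $i^z$ if it is active, and $\lambda^z$ if it is passive.

All other factors are $1$. Each factor is a product of node and edge factors on $G^{(m)}$.

Write $\chi_\beta=\chi(\beta x_v)$. Summing out an active helper gives
$$1+i\chi_\beta=(1+i)(-i)^{\operatorname{Tr}(\beta x_v)},$$
with the trace read as $0$ or $1$. Inserting $(-1)^z$ multiplies this sum by $-i\chi_\beta$. Summing out a passive helper gives $1+\lambda\chi_\beta$, and inserting $z$ gives $\lambda\chi_\beta$ instead.

The product of the factors $(-i)^{\operatorname{Tr}(\beta x_v)}$ over the active helpers of $v$ satisfies (1). So as $\lambda\to0$, the weight on the cores tends to a nonzero constant times a weight $w_0$ of the form (2).

A basis of $P_4$ is indexed by sets $Q$ of at most four units. Its elements $f_Q$ are products over $Q$ of the bit itself for passive helpers, and of the sign of the bit for all other units. Divide $Z[f_Q]$ by one power of $\lambda$ for each passive helper in $Q$. As $\lambda\to0$, the result tends to a nonzero multiple of $Z_{w_0}[\chi_{\xi_Q}]$, where $\xi_Q\in\Sigma_4$ is the sum of the dictionary vectors of the units in $Q$.

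By the first condition, the vectors $\xi_Q$ are distinct. By Lemma 3, the limits are linearly independent. Hence $Z$ is injective on $P_4$ for small $\lambda\ne0$. ∎
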